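\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\runin}[1]{\vspace{0.2cm}\noindent\textbf{#1:}}

\begin{document}

\title{Secret agreements and the stability of cooperation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With three or more players, every division of the gains from cooperation may be blocked by some coalition. This paper shows that private information can remove this obstacle when utility is transferable and players are risk neutral. In a \textit{secret agreement}, a mediator gives each player an unverifiable private signal before any coalition negotiates. The signals determine balanced side payments, which lapse if a coalition withdraws. The main result is that every efficient division giving each player more than her stand-alone payoff is the expected outcome of a secret agreement that no coalition can block. The coalition may use any mechanism, with communication and side payments, in which each member has a veto. In particular, every superadditive game has a stable secret agreement, even if its core is empty. The construction uses large stakes. When nobody may receive less than her stand-alone payoff, a weaker result holds: some agreement withstands all posted proposals if full cooperation yields at least three times the surplus of any family of disjoint smaller coalitions. For the core of an $n$-person game, the corresponding factor is of order $\sqrt n$.
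\end{abstract}

\newpage

\section{Introduction}

\begin{quote}
\dots with games of more than two players, there does not always exist any reasonable statistical system of play. (From Kurt G\"odel's notes, as quoted by Ismail, 2018.)
\end{quote}

The difficulty behind G\"odel's remark appears in von Neumann (1928). If three players divide a sum by majority rule, then two of them can improve on any division. Randomization settles two-person zero-sum games, but it seems to be of no use here. Before a lottery is drawn, some pair can improve on its expectation. After it is drawn, some pair can improve on its realization.

The usual response is to discount some deviations. Bernheim, Peleg, and Whinston (1987) and Ray and Vohra (1997) test a deviation against further deviations from within the deviating group. Ismail (2018) returns to von Neumann's problem and asks for a solution that always exists and withstands both individual and group deviations when players may regroup freely. His cooperative equilibrium system (CES) exists in every finite game. It counts only the deviations that pass a recursive test of credibility, and its outcome may be inefficient.

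This paper takes a different route. A lottery can be drawn and then disclosed only in part, with a different part going to each player. Players who contemplate a joint deviation then have to bargain under asymmetric information about what they would be giving up. I call such an arrangement a \textit{secret agreement}. I ask whether one secret agreement can defeat all coalitions at once, with no money entering or leaving the group of players.

The main result answers this question for games with transferable utility and risk-neutral players (Theorem~\ref{thm:main}). It characterizes the expected payoffs of stable secret agreements. They include every efficient payoff vector at which each player strictly prefers cooperating to leaving alone. The worths of the intermediate coalitions are irrelevant to this conclusion, and so is the way outsiders would regroup against them. Every superadditive game therefore has a stable secret agreement (Corollary~\ref{cor:exist}). This covers von Neumann's $n$-person zero-sum games. Stability is exact, and it holds against every bargaining procedure in which each member of the coalition has a veto.

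Four further assumptions matter. Signals are dealt before coalitions negotiate. They cannot be verified to other players. Withdrawal cancels the side payments. Finally, the side payments may be large.

The remaining results dispense with large payments. Suppose that no player may ever receive less than her stand-alone payoff, which is normalized to zero. Then the expected payoffs $w_i$ of a stable agreement must satisfy
\[
\sum_{i\in S}\sqrt{w_i}\ \geq\ \sqrt{v(S)}
\]
for every coalition $S$ of positive worth $v(S)$. These are the inequalities of the core with a square root on each term. Up to a constant factor, they also suffice for immunity to posted proposals (Theorem~\ref{thm:root}). Such immunity can be achieved whenever full cooperation yields at least three times the surplus of any family of disjoint smaller coalitions (Theorem~\ref{thm:three}). These sufficiency results are weaker than Theorem~\ref{thm:main}: they lose a constant factor, and they do not cover communication among the deviators.

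The idea of creating adverse selection to obstruct a side agreement is due to von Negenborn and Pollrich (2020), following Ortner and Chassang (2018). In those papers a principal, who stands outside the collusion, protects herself against one pair of agents. Here the players who finance the protection against one coalition belong to other coalitions. To the best of my knowledge, it has not been shown before that all coalitions can be handled together. Section~\ref{sec:lit} discusses the literature, and section~\ref{sec:app} applies the results to zero-sum games, oligopoly, and majority rule.

\section{Informal discussion with an illustrative example}
\label{sec:informal}

\runin{Short definition of the framework} The players can jointly obtain $v(N)$. A mediator publicly announces a rule that divides $v(N)$ as a function of randomly drawn signals. She then tells each player that player's own signal. A coalition $S$ may withdraw, in which case the rule is void and the coalition obtains $v(S)$. If nobody withdraws, the rule is carried out.

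\runin{Interpretation of the framework} The signals have no bearing on what any coalition can produce. They resemble the signals of a correlated equilibrium (Aumann, 1974), except that they govern payments. The mediator keeps records and enforces the rule. She has no funds, and she cannot fine those who withdraw.

\runin{Informal definition of the solution concept} The members of a coalition may talk, hire their own mediator, and pay one another, whether or not they end up withdrawing. Any member may refuse to take part, and then the agreement stands. The agreement is \textit{stable} if no equilibrium of any such procedure benefits any member.

\subsection{Illustrative example}

Three players divide 3 units. Any two of them can take the whole sum, and a lone player gets nothing. Under equal division, every pair can gain one unit.

Give each player $i$ a private card $\zeta_i$ and a private coin $c_i$. The card is high ($\zeta_i=4$) with probability $1/5$ and low ($\zeta_i=-1$) otherwise. The coin is $+1$ or $-1$ with equal probabilities. All six draws are independent and have mean zero. With indices taken modulo 3, player $i$ receives
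\begin{equation}
\label{eq:example}
x_i=1+\zeta_i-3\zeta_{i-1}+2\zeta_{i+1}+7c_i\zeta_{i+1}-7c_{i-1}\zeta_i .
\end{equation}
The payoffs always sum to 3. Having seen her signals, player $i$ expects $1+\zeta_i\geq0$, so she gains nothing by leaving alone.

Consider the pair $\{1,2\}$, and look first at player 1's card. A low card brings the pair 2 units, which is more than the unit it hopes to gain by withdrawing. A high card costs the pair 8 units, so the pair would like to withdraw in that case. But a high card makes player 1 herself 5 units better off than a low card, and she must be compensated for giving it up. Since she can always claim to hold a high card, the compensation is too expensive. This is the logic of Akerlof (1970).

\subsubsection{The significance of the coins}

Player 2's card obstructs the pair $\{2,3\}$ in the same way. It does so at player 1's expense, and this creates a new opportunity for $\{1,2\}$. Suppose that the coin terms were deleted from \eqref{eq:example}. With two low cards, players 1 and 2 would expect $-2$ and $3$. A proposal to withdraw with payoffs $(-1,4)$ would be accepted by low cards and rejected by high cards. It would pass with probability $16/25$.

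The coins close this opportunity. If player 2 accepts only with a low card, then player 1 now accepts exactly when her coin is $+1$. But given that behavior, player 2 accepts only with a \textit{high} card. As in matching pennies, any attempt to select on player 2's card is exploited. Player 1's card is not affected, because the coin attached to it is held by player 3, who is outside the pair. Section~\ref{sec:worked} verifies that no procedure allows any pair to withdraw.

\section{Related literature}
\label{sec:lit}

\subsection{Coalitional deviations and existence}

The core and the strong equilibrium of Aumann (1959) count all profitable deviations, and both often fail to exist. Coalition-proof equilibria (Bernheim et al., 1987) may also fail to exist. Equilibrium binding agreements (Ray and Vohra, 1997) and the CES (Ismail, 2018) obtain existence through recursive restrictions on deviations. The CES does not require transferable utility, so it applies to games that are not covered here. Ismail assumes that players pool their information when they form a coalition. In the present paper, a player reveals information only if it is in her interest to do so.

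Moreno and Wooders (1996) and Bloch and Dutta (2009) study coalitional deviations from correlated strategies, the latter after recommendations have been received. Correlation of actions alone does not ensure existence; see Liu, Farina, and Ozdaglar (2026) for a recent discussion. Other work relaxes the core probabilistically, through lotteries over committees (Cheng et al., 2020; Song and Nguyen, 2026) or by tolerating a fraction of blocking coalitions (Fioravanti et al., 2023). Here every coalition is deterred. Bachrach et al. (2009) restore the core by a subsidy, and show that a superadditive game may need a budget of order $\sqrt n\,v(N)$.

\subsection{The core under incomplete information}

The definition of blocking follows the literature begun by Wilson (1978) and Holmstr\"om and Myerson (1983). As in the credible core of Dutta and Vohra (2005), a coalition may act on an event that is not common knowledge among its members, provided that they have incentives to reveal it. Myerson (2007) proves an existence theorem under a balancedness assumption. His notion of blocking also lets an organizer choose the coalition at random without telling the invitees, which I do not cover. In these papers private information is part of the data. Here the underlying game has complete information and need not be balanced, and private information is introduced by the agreement.

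\subsection{Designed information}

Ortner and Chassang (2018) show that random, privately known wages make a monitor harder to bribe. Von Negenborn and Pollrich (2020) create a lemons problem that eliminates collusion between an agent and a supervisor. The cards in section~\ref{sec:informal} use their idea. The coins are the additional ingredient that lets the players finance the scheme themselves.

The results on limited liability draw on several known techniques. The necessary condition adapts the critical path argument of Kajii and Morris (1997). The sufficient condition uses contagion, as in Rubinstein (1989), Halac, Lipnowski, and Rappoport (2021), and Morris, Oyama, and Takahashi (2024). Its information structure resembles the one in Gnedin's (1994) solution of the game of googol, and the cheapest proposals are of the divide-and-conquer kind studied by Segal (2003). The inequalities are solved with the shifting argument of Motzkin and Straus (1965).

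\section{The setup and the solution concept}
\label{sec:setup}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|}
\hline
Name & Notation\\
\hline
Players; worth of coalition $S$ & $N$; $v(S)$\\
Signal profile; its distribution & $t\in T$; $P$\\
Realized payoff & $x_i(t)$\\
Interim payoff; expected payoff & $X_i(t_i)$; $w_i$\\
Probability of withdrawal; receipts & $q$; $m_i$\\
Interim gain from a plan & $G_i(t_i)$\\
\hline
\end{tabular}
\caption{Notation}
\end{table}

\runin{Games} Let $N=\{1,\dots,n\}$. A coalition is a non-empty subset of $N$. A game assigns a real number $v(S)$ to every coalition. I write $v(i)$ for $v(\{i\})$, and $y(S)$ for $\sum_{i\in S}y_i$. The game is \textit{superadditive} if $v(S\cup S')\geq v(S)+v(S')$ for disjoint $S$ and $S'$. An \textit{imputation} is a vector $w\in\R^N$ with $w(N)=v(N)$ and $w_i\geq v(i)$ for all $i$. It is in the \textit{core} if $w(S)\geq v(S)$ for all $S$.

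\begin{remark}[Externalities]
When $v$ comes from a strategic game, $v(S)$ is the total that $S$ expects after it withdraws and the other players react. No particular theory of that reaction is assumed.
\end{remark}

\runin{Agreements} Each player has a complete separable metric space $T_i$ of signals. The distribution $P$ on $T=\prod_iT_i$ is absolutely continuous with respect to the product of its marginals. This is automatic when there are finitely many signals.

\begin{definition}[Secret agreement]
A \textit{secret agreement} consists of signals $(T,P)$ and a bounded measurable function $x:T\to\R^N$ such that $\sum_ix_i(t)=v(N)$ for every $t$. Player $i$'s \textit{interim payoff} is $X_i(t_i)=\E[x_i\mid t_i]$. The \textit{outcome} of the agreement is $w=\E[x]$.
\end{definition}

\runin{Plans} A \textit{plan} of coalition $S$ asks its members for reports $s\in T_S=\prod_{i\in S}T_i$. It specifies a probability of withdrawal $q(s)\in[0,1]$ and a receipt $m_i(s)\in\R$ for each member, all bounded and measurable. The receipt includes the member's expected share of $v(S)$ and any side payments. Her payoff is $m_i(s)+(1-q(s))x_i(t)$. If she observes $t_i$ and reports $s_i$ while the others report truthfully, her gain over the agreement is
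\[
g_i(s_i\mid t_i)=\E\big[m_i(s_i,t_{S\setminus i})-q(s_i,t_{S\setminus i})\,x_i(t)\ \big|\ t_i\big].
\]
Let $G_i(t_i)=g_i(t_i\mid t_i)$. The plan is \textit{admissible} if
\begin{align}
&\textstyle\sum_{i\in S}\E[m_i(t_S)]\leq v(S)\,\E[q(t_S)], \label{eq:budget}\\
&G_i(t_i)\geq0\quad\text{and}\quad G_i(t_i)\geq g_i(s_i\mid t_i), \label{eq:ic}
\end{align}
where \eqref{eq:ic} holds for every $i\in S$, almost every $t_i$, and every $s_i$.

\begin{definition}[Stability]
An admissible plan \textit{blocks} an agreement if $\E[G_i]>0$ for some member $i$. The agreement is \textit{stable} if no admissible plan of any coalition blocks it.
\end{definition}

\begin{remark}[Generality of plans]
Take any Bayesian equilibrium of any bargaining procedure within $S$ in which each member can veto at the outset. A member can act as if she had a different signal, so the equilibrium induces an admissible plan. Condition \eqref{eq:budget} is generous to the deviators, since it balances their budget only on average. The agreement itself must balance in every state. If each $T_i$ is a single point, then stability is membership in the core.
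\end{remark}

\runin{Votes} A \textit{posted proposal} of $S$ is a vector $y\in\R^S$ with $y(S)\leq v(S)$, chosen without knowledge of the signals. Each member accepts it with probability $a_i(t_i)$. If all accept, the proposal \textit{passes}: the coalition withdraws and its members receive $y$. Otherwise the agreement stands. Each Bayesian equilibrium of this vote gives the admissible plan $q=\prod_{i\in S}a_i$, $m_i=qy_i$.

\begin{definition}[Vote-proofness]
An agreement is \textit{vote-proof} if no equilibrium of any vote, in any coalition, gives a blocking plan.
\end{definition}

Every stable agreement is vote-proof. The grand coalition never blocks, because \eqref{eq:budget} implies that its members' expected gains sum to at most zero.

\section{Stable secret agreements}
\label{sec:results}

\subsection{Unlimited liability}

For an imputation $w$, let $I(w)=\{i:w_i>v(i)\}$. These are the players who strictly prefer $w$ to leaving alone.

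\subsubsection{A construction}
\label{sec:construction}

Fix an imputation $w$ and $\varepsilon>0$. Let $V\geq0$ satisfy $v(S)-w(S)\leq V$ for all $S$. Put
\[
K=n^3,\qquad C=V+2,\qquad H=4KC .
\]
Choose $\delta>0$ so that $KH\delta$ is less than $1$, less than $\varepsilon$, and less than $w_i-v(i)$ for every $i\in I(w)$. In particular $\delta<1/8$. Finally, put
\[
D=C/\delta,\qquad M=H+6K(H+D)/\delta .
\]

The agreement has one \textit{clause} for each ordered triple $\gamma=(i,j,k)$ of distinct players with $i\in I(w)$. The clause uses two signals.
\begin{enumerate}
\item Player $i$ observes a card $b_\gamma\in\{0,1\}$, which equals 1 with probability $\delta$. Let $z_\gamma=b_\gamma-\delta$.
\item Player $k$ observes a coin $c_\gamma\in\{-1,0,1\}$, which takes each of the values $\pm1$ with probability $\delta$.
\end{enumerate}
All cards and coins are independent. The clause pays
\begin{equation}
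\label{eq:clause}
(H-Mc_\gamma)z_\gamma\ \text{ to }i,\qquad -(H+D)z_\gamma\ \text{ to }j,\qquad (D+Mc_\gamma)z_\gamma\ \text{ to }k .
\end{equation}
Player $l$'s payoff $x_l$ is $w_l$ plus her payments from all clauses. The payments in \eqref{eq:clause} sum to zero and have mean zero. Hence this is a secret agreement with outcome $w$.

\begin{theorem}[Characterization]
\label{thm:main}
Let $v$ be any game. A vector $w$ is the outcome of a stable secret agreement if and only if $w$ is an imputation and $w(S)\geq v(S)$ for every coalition $S$ disjoint from $I(w)$.

When this condition holds, the agreement constructed above is stable for every $\varepsilon>0$, and it has two further properties.
\begin{enumerate}
\item[(a)] With probability at least $1-\varepsilon$, we have $|x_i-w_i|\leq\varepsilon$ for all $i$.
\item[(b)] Every coalition $S\neq N$ that meets $I(w)$ withdraws with probability zero under each of its admissible plans.
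\end{enumerate}
\end{theorem}

The proof is in the Appendix, section~\ref{proof:main}. If $w_i>v(i)$ for all $i$, then no coalition is disjoint from $I(w)$. Every such imputation is therefore the outcome of a stable agreement.

\begin{corollary}[Existence]
\label{cor:exist}
A stable secret agreement exists if and only if either $\sum_iv(i)<v(N)$ or the vector $(v(i))_{i\in N}$ is in the core. In particular, one exists in every superadditive game.
\end{corollary}

\subsubsection{Informal description of the construction}

Clause $(i,j,k)$ is aimed at the coalitions that contain $i$ and $j$ but not $k$. When the card is low, it brings such a coalition the amount $C$, which outweighs any gain from withdrawing. When the card is high, the coalition would like to cancel the clause. Buying out a high card requires paying an information rent to all low cards, and this costs more than it saves.

No other coalition can gain much from the clause. A coalition without $i$ knows nothing about the card. A coalition with both $i$ and $k$ cannot select on the card, because of the bet on the coin. A coalition that contains only $i$ among the three has at most $H\delta$ to gain. The clauses can therefore be added together. There are fewer than $n^3$ of them, and they depend on the intermediate coalitions only through the bound $V$.

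\subsection{Limited liability}

In this subsection, normalize $v(i)=0$ for all $i$, so that $v(S)$ is the surplus of $S$, and assume $v(N)>0$. An agreement has \textit{limited liability} if $x_i(t)\geq0$ for all $i$ and $t$. Every realized payoff vector is then an imputation.

\begin{definition}[Clock agreement]
Let $w$ be an imputation with positive entries. Put $p_i=w_i/v(N)$ and $\rho_i=\sqrt{p_i}$, and let $0<\eta<\min_i\rho_i$. The mediator draws a winner with probabilities $p$, and an exponential time $\theta$ with rate $\eta$. The winner's signal is $\theta$. Every other player $j$ receives the signal $\theta+\xi_j$, where $\xi_j$ is exponential with rate $\rho_j$. All draws are independent. The player with the earliest signal receives $v(N)$, and the others receive zero.
\end{definition}

Ties have probability zero and may be broken in any way. The outcome of the clock agreement is $w$. A player with a very early signal is almost sure to win, so she rejects any share that falls appreciably short of the prize. Acceptance by the others then suggests that their signals are late. This is good news about one's own chance of winning, so rejection spreads to later signals.

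\begin{theorem}[Square-root conditions]
\label{thm:root}
Let $v(i)=0$ for all $i$, let $v(N)>0$, and let $w$ be an imputation.
\begin{enumerate}
\item[(a)] If $w$ is the outcome of a vote-proof agreement with limited liability, then $\big(\sum_{i\in S}\sqrt{w_i}\big)^2\geq v(S)$ for every coalition $S$.
\item[(b)] Suppose that all entries of $w$ are positive and that, for every $S\neq N$,
\[
\Big(\sum_{i\in S}\sqrt{w_i}\Big)^2\geq3v(S)\qquad\text{and}\qquad v(N)\geq3v(S).
\]
Then the clock agreement with $\eta=\frac12\min_i\rho_i$ is vote-proof. In every equilibrium of every vote in a coalition $S\neq N$, the proposal passes with probability zero.
\end{enumerate}
\end{theorem}

Let $\pi(v)$ be the largest total worth of a family of pairwise disjoint coalitions other than $N$. In a superadditive game, $v(N)\geq\pi(v)$.

\begin{theorem}[Existence with limited liability]
\label{thm:three}
Let $v(i)=0$ for all $i$, and let $v(N)>0$. If $v(N)\geq3\pi(v)$, then there is a vote-proof agreement with limited liability.
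\end{theorem}

The proofs are in sections~\ref{proof:root} and~\ref{proof:three}. The factor 3 does not depend on the number of players, and no such factor exists for the core. To see this, follow Bachrach et al. (2009) and let the players be the $n=r^2+r+1$ points of a projective plane of order $r$. Give a coalition $S\neq N$ worth 1 if it contains a line, and 0 otherwise. Any two lines meet, so $\pi(v)=1$. Summing the core inequalities over all lines gives $v(N)\geq n/(r+1)$, which is of order $\sqrt n$.

\subsection{Modifications and extensions}

\runin{Timing} Suppose that coalitions can commit before the signals are dealt. Risk-neutral players then evaluate an agreement by its outcome $w$, and stability reduces to the core. A secret agreement is therefore best viewed as a standing institution, in which players already hold their signals when they meet.

\runin{Verifiability} Suppose that a coalition can make its members' receipts depend on the true signal profile, subject to \eqref{eq:budget}. It can then withdraw and pay each member $x_i(t)$ plus a share of $v(S)-w(S)$. The core is again necessary. Like a secret ballot, the agreement must prevent players from proving what they have been told or paid.

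\runin{Linked negotiations} Stability considers one coalition at a time, and its members know who is taking part. Several rounds of bargaining within that coalition form a single plan. The results do not cover chains of negotiations in which information passes between different coalitions.

\section{A fully worked-out example}
\label{sec:worked}

I now verify that agreement \eqref{eq:example} is stable. It is a smaller version of the general construction, with three clauses and fair coins. Its payoffs lie between $-55$ and $72$.

Individuals and the grand coalition cannot block. By cyclic symmetry, it is enough to consider an admissible plan of $\{1,2\}$. Write $Q=\E[q]$ and $\bar G_i=\E[G_i]$. After averaging over player 3's signals, the payoffs of players 1 and 2 are
\[
1+\zeta_1+(2+7c_1)\zeta_2\qquad\text{and}\qquad 1-3\zeta_1+(1-7c_1)\zeta_2 .
\]
They sum to $2-2\zeta_1+3\zeta_2$. Since the pair is worth 3, condition \eqref{eq:budget} gives
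\begin{equation}
\label{eq:exbudget}
\bar G_1+\bar G_2\leq Q+2\,\E[q\zeta_1]-3\,\E[q\zeta_2].
\end{equation}

\subsection{Selecting on player 1's card}

Let $Q^1=\E[q\mid\zeta_1=4]$, so that $\E[q\zeta_1]=Q^1-Q$. With a low card, player 1 can report a high card. She obtains the same receipts as a high card and gives up 5 units less upon withdrawal. Her expected gain with a low card is therefore at least $5Q^1$. Hence $\bar G_1\geq4Q^1$, and
\begin{equation}
\label{eq:exone}
2\,\E[q\zeta_1]\leq\tfrac12\bar G_1-2Q .
\end{equation}

\subsection{Selecting on player 2's card}

Add the two conditions that keep player 2 from misreporting her card. The receipts cancel, leaving $\E[q(1-7c_1)\zeta_2]\leq0$. Next, player 1 with coin $+1$ can report $-1$, which brings her an expected gain of at least $-14\,\E[q\zeta_2\mid c_1=-1]$. Therefore
\[
\bar G_1\geq-7\,\E[q\zeta_2\mid c_1=-1]=-7\,\E[q\zeta_2]+7\,\E[qc_1\zeta_2]\geq-6\,\E[q\zeta_2].
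\]
Substituting this and \eqref{eq:exone} into \eqref{eq:exbudget} yields $\bar G_2\leq-Q$. Thus $Q=0$, and \eqref{eq:exbudget} shows that both gains are zero. Any two players can take the whole sum, and together they expect only two thirds of it, yet they cannot agree to take it.

\section{Applications}
\label{sec:app}

\subsection{Zero-sum games}

Consider a finite game in normal or extensive form, with side payments. Following von Neumann and Morgenstern (1944), let $v(S)$ be the largest expected total payoff that $S$ can guarantee with a joint mixed strategy, if it withdraws before play begins. This function is superadditive, so Corollary~\ref{cor:exist} gives a stable secret agreement.

In a two-person zero-sum game, the outcome of that agreement is the minimax value. In an $n$-person zero-sum game with $\sum_iv(i)<0$, the core is empty, because $v(N\setminus i)=-v(i)$. Nevertheless, every imputation with $w_i>v(i)$ for all $i$ is the outcome of a stable secret agreement. In this sense a stable statistical system of play always exists, provided that it may include private signals and side payments.

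\subsection{Oligopolistic competition}

Theories of coalition formation with externalities differ in how outsiders are expected to regroup. By Corollary~\ref{cor:exist}, outside the boundary case $\sum_iv(i)=v(N)$, only the reaction to a \textit{lone} deviator matters for existence.

Take $n\geq3$ Cournot firms with zero costs, where the price is one minus total output. The cartel earns $v(N)=1/4$. If a lone defector expects the cartel to dissolve, then $v(i)=1/(n+1)^2$ and $\sum_iv(i)<1/4$. A stable secret agreement exists, even if every group of two or more firms expects to capture the entire monopoly profit. If instead a lone defector expects the other firms to stay merged, then $v(i)=1/9$ and no agreement is stable. Secrecy deters groups, but it does not cure individual free riding.

\subsection{Majority rule}

The factor 3 in Theorem~\ref{thm:three} is not always needed.

\begin{proposition}[Dividing a budget]
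\label{prop:majority}
Let $n\geq4$. Let $v(S)=1$ if $|S|>n/2$, and $v(S)=0$ otherwise. For all sufficiently small $\eta$, the clock agreement with $w_i=1/n$ is vote-proof.
\end{proposition}

The proof is in section~\ref{proof:majority}. The budget is awarded by a fair lottery, and nobody pays anything. A bare majority can offer each of its members more than her expected share, but no such offer passes in any equilibrium.

\section{Conclusions}

An empty core shows that, for any division, some coalition has something to gain. It does not show that the coalition can agree on how to realize that gain. With transferable utility, risk neutrality, and unlimited liability, one balanced agreement can prevent this in all coalitions at once. Apart from boundary cases, individual rationality is the only restriction that remains on efficient expected payoffs. The result gives existence, but it does not select among divisions.

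Limited liability brings coalitional restrictions back, in the form of the square-root inequalities. Here the paper falls short of a complete answer. Lemma~\ref{lem:root} shows that the necessary inequalities can be met in every superadditive game. I do not know whether every such game has a vote-proof agreement with limited liability, and this includes the three-person majority game. Nor do I know whether a constant factor suffices against all plans.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Akerlof, G. A. (1970). The market for ``lemons'': Quality uncertainty and the market mechanism. \textit{Quarterly Journal of Economics} 84, 488--500.

Aumann, R. J. (1959). Acceptable points in general cooperative $n$-person games. In \textit{Contributions to the Theory of Games IV}. Princeton University Press.

Aumann, R. J. (1974). Subjectivity and correlation in randomized strategies. \textit{Journal of Mathematical Economics} 1, 67--96.

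Bachrach, Y., E. Elkind, R. Meir, D. Pasechnik, M. Zuckerman, J. Rothe, and J. S. Rosenschein (2009). The cost of stability in coalitional games. In \textit{Proceedings of the Second International Symposium on Algorithmic Game Theory}.

Bernheim, B. D., B. Peleg, and M. D. Whinston (1987). Coalition-proof Nash equilibria I. Concepts. \textit{Journal of Economic Theory} 42, 1--12.

Bloch, F. and B. Dutta (2009). Correlated equilibria, incomplete information and coalitional deviations. \textit{Games and Economic Behavior} 66, 721--728.

Cheng, Y., Z. Jiang, K. Munagala, and K. Wang (2020). Group fairness in committee selection. \textit{ACM Transactions on Economics and Computation} 8(4).

Dutta, B. and R. Vohra (2005). Incomplete information, credibility and the core. \textit{Mathematical Social Sciences} 50, 148--165.

Fioravanti, S., M. Flammini, B. Kodric, and G. Varricchio (2023). $\varepsilon$-fractional core stability in hedonic games. arXiv:2311.11101.

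Gnedin, A. V. (1994). A solution to the game of googol. \textit{Annals of Probability} 22, 1588--1595.

Halac, M., E. Lipnowski, and D. Rappoport (2021). Rank uncertainty in organizations. \textit{American Economic Review} 111, 757--786.

Holmstr\"om, B. and R. B. Myerson (1983). Efficient and durable decision rules with incomplete information. \textit{Econometrica} 51, 1799--1819.

Ismail, M. S. (2018). The strategy of conflict and cooperation. arXiv preprint, revised September 2023.

Kajii, A. and S. Morris (1997). The robustness of equilibria to incomplete information. \textit{Econometrica} 65, 1283--1309.

Liu, M., G. Farina, and A. Ozdaglar (2026). Computing equilibrium beyond unilateral deviation. arXiv:2604.28186.

Milgrom, P. R. and R. J. Weber (1985). Distributional strategies for games with incomplete information. \textit{Mathematics of Operations Research} 10, 619--632.

Moreno, D. and J. Wooders (1996). Coalition-proof equilibrium. \textit{Games and Economic Behavior} 17, 80--112.

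Morris, S., D. Oyama, and S. Takahashi (2024). Implementation via information design in binary-action supermodular games. \textit{Econometrica} 92, 775--813.

Motzkin, T. S. and E. G. Straus (1965). Maxima for graphs and a new proof of a theorem of Tur\'an. \textit{Canadian Journal of Mathematics} 17, 533--540.

Myerson, R. B. (2007). Virtual utility and the core for games with incomplete information. \textit{Journal of Economic Theory} 136, 260--285.

Ortner, J. and S. Chassang (2018). Making corruption harder: Asymmetric information, collusion, and crime. \textit{Journal of Political Economy} 126, 2108--2133.

Ray, D. and R. Vohra (1997). Equilibrium binding agreements. \textit{Journal of Economic Theory} 73, 30--78.

Rubinstein, A. (1989). The electronic mail game: Strategic behavior under ``almost common knowledge.'' \textit{American Economic Review} 79, 385--391.

Segal, I. (2003). Coordination and discrimination in contracting with externalities: Divide and conquer? \textit{Journal of Economic Theory} 113, 147--181.

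Song, H. and T. Nguyen (2026). Ordinal Lindahl equilibrium for voting. arXiv:2603.04312.

von Negenborn, C. and M. Pollrich (2020). Sweet lemons: Mitigating collusion in organizations. \textit{Journal of Economic Theory} 189, 105074.

von Neumann, J. (1928). Zur Theorie der Gesellschaftsspiele. \textit{Mathematische Annalen} 100, 295--320.

von Neumann, J. and O. Morgenstern (1944). \textit{Theory of Games and Economic Behavior}. Princeton University Press.

\endgroup

\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{proof:main}

\runin{Necessity} Let a stable agreement have outcome $w$. Then $w(N)=v(N)$. Player $i$ has the admissible plan in which $q(s_i)=1$ if $X_i(s_i)<v(i)$, $q(s_i)=0$ otherwise, and $m_i=v(i)q$. This plan does not block, so $X_i\geq v(i)$ almost surely. Hence $w$ is an imputation, and $X_i=w_i$ almost surely for every $i\notin I(w)$.

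Suppose that $S$ is disjoint from $I(w)$ and $v(S)>w(S)$. Then the constant plan $q=1$, $m_i=w_i+(v(S)-w(S))/|S|$ is admissible and blocks, a contradiction.

\runin{Sufficiency} Let $w$ satisfy the condition, and take the agreement of section~\ref{sec:construction}. Fix a coalition $S\neq N$ and an admissible plan. Write
\[
Q=\E[q],\qquad \mathcal G=\sum_{l\in S}\E[G_l].
\]
Gains are nonnegative, so $0\leq\E[G_l]\leq\mathcal G$ for each member $l$. Let $d_\gamma$ be the total that clause $\gamma$ pays to the members of $S$, and let $e_\gamma=-\E[qd_\gamma]$. By \eqref{eq:budget},
\begin{equation}
\label{eq:total}
\mathcal G\leq\big(v(S)-w(S)\big)Q+\sum_\gamma e_\gamma .
\end{equation}

\textit{Step 1: incentive constraints.} Signals are independent and finite, with full support. For any two signals $t_l,t_l'$ of a member $l$, the inequality $G_l(t_l')\geq g_l(t_l\mid t_l')$ therefore reads
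\[
G_l(t_l')\geq G_l(t_l)+\E_{t_{-l}}\Big[q(t_S)\big(x_l(t_l,t_{-l})-x_l(t_l',t_{-l})\big)\Big].
\]
Fix $\gamma=(i,j,k)$, and drop the subscript from $b,c,z$. Apply the inequality to two signals that differ only in $b$, or only in $c$, and average over the member's other cards and coins. If $i\in S$, then for $\beta,\beta'\in\{0,1\}$,
\begin{equation}
\label{eq:icb}
\E[G_i\mid b=\beta']\geq\E[G_i\mid b=\beta]+(\beta-\beta')\,\E[q(H-Mc)\mid b=\beta].
\end{equation}
If $k\in S$, then for $\kappa,\kappa'\in\{-1,0,1\}$,
\begin{equation}
\label{eq:icc}
\E[G_k\mid c=\kappa']\geq\E[G_k\mid c=\kappa]+(\kappa-\kappa')M\,\E[qz\mid c=\kappa].
\end{equation}

\textit{Step 2: a bound for each clause.} There are five cases.

\begin{enumerate}
\item $i\notin S$. Then $z$ has mean zero and is independent of $(q,c)$, so $e_\gamma=0$.

\item $i,j,k\in S$. Then $d_\gamma=0$, so $e_\gamma=0$.

\item $i\in S$ and $j,k\notin S$. Then $c$ has mean zero and is independent of $(q,z)$. Since $z\geq-\delta$,
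\[
e_\gamma=-H\,\E[qz]\leq H\delta Q .
\]

\item $i,j\in S$ and $k\notin S$. Again $c$ is independent of $(q,z)$. With $Q^1=\E[q\mid b=1]$, we have $e_\gamma=D\,\E[qz]=C(Q^1-Q)$. Taking $\beta=1$ and $\beta'=0$ in \eqref{eq:icb} gives $\E[G_i\mid b=0]\geq HQ^1$. Hence $\mathcal G\geq(1-\delta)HQ^1\geq HQ^1/2$. Since $H=4KC$,
\[
e_\gamma\leq\frac{\mathcal G}{2K}-CQ .
\]

\item $i,k\in S$ and $j\notin S$. Then $e_\gamma=-(H+D)\,\E[qz]$. Adding \eqref{eq:icb} for $(\beta,\beta')=(1,0)$ and $(0,1)$ gives
\[
\E[q(H-Mc)\mid b=1]-\E[q(H-Mc)\mid b=0]\leq0 .
\]
The left side, multiplied by $\delta(1-\delta)$, equals $\E[q(H-Mc)z]$. Thus
\[
\E[qcz]\geq\frac HM\,\E[qz].
\]
Next, $\E[G_k\mid c=1]\leq\mathcal G/\delta$. Taking $\kappa'=1$ and $\kappa\in\{-1,0\}$ in \eqref{eq:icc} gives $\E[qz\mid c=\kappa]\geq-\mathcal G/(\delta M)$. The same lower bound then holds for $Z_\kappa=\E[qz\,\mathbf 1_{\{c=\kappa\}}]$. Therefore
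\[
\E[qz]=\E[qcz]+2Z_{-1}+Z_0\geq\frac HM\,\E[qz]-\frac{3\mathcal G}{\delta M}.
\]
So $-\E[qz]\leq3\mathcal G/(\delta(M-H))$. By the choice of $M$,
\[
e_\gamma\leq\frac{\mathcal G}{2K}.
\]
\end{enumerate}

\textit{Step 3: adding the bounds.} Suppose that $S$ meets $I(w)$ and has at least two members. Choose $i\in S\cap I(w)$, $j\in S\setminus\{i\}$, and $k\notin S$. Clause $(i,j,k)$ falls under case 4. There are fewer than $K$ clauses, so \eqref{eq:total} gives
\[
\mathcal G\leq VQ+\tfrac12\mathcal G+KH\delta Q-CQ\leq\tfrac12\mathcal G-Q .
\]
Both $\mathcal G$ and $Q$ are nonnegative, so both are zero.

Suppose that $S=\{i\}$ with $i\in I(w)$. Every clause falls under case 1 or case 3, so $\mathcal G\leq(v(i)-w_i+KH\delta)Q$. The coefficient is negative, and again $\mathcal G=Q=0$.

Suppose that $S$ is disjoint from $I(w)$. Every clause falls under case 1, so $\mathcal G\leq(v(S)-w(S))Q\leq0$.

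Since the grand coalition never blocks, this proves stability and property (b).

\textit{Step 4: property (a).} All cards and coins equal zero with probability at least $1-3K\delta$, which exceeds $1-\varepsilon$ because $H>3$. On this event, clause $(i,j,k)$ pays $-H\delta$ to $i$, $H\delta+C$ to $j$, and $-C$ to $k$. The terms $\pm C$ cancel against those of clause $(i,k,j)$. Hence $|x_l-w_l|\leq KH\delta<\varepsilon$ for every $l$. \qed

\subsection{Proof of Corollary~\ref{cor:exist}}

If $\sum_iv(i)>v(N)$, there is no imputation. If $\sum_iv(i)<v(N)$, some imputation has $I(w)=N$, and Theorem~\ref{thm:main} applies. If equality holds, the only imputation is $(v(i))_{i\in N}$. It has $I(w)=\emptyset$, so the condition of Theorem~\ref{thm:main} says that it is in the core.

In a superadditive game, $v(S)+\sum_{i\notin S}v(i)\leq v(N)$ for every $S$. Thus $\sum_iv(i)\leq v(N)$, and in the case of equality $v(S)\leq\sum_{i\in S}v(i)$ for every $S$. \qed

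\subsection{Proof of Theorem~\ref{thm:root}}
\label{proof:root}

\runin{Part (a)} I use the following result of Milgrom and Weber (1985). Consider a Bayesian game with finitely many players, finite action sets, complete separable metric type spaces, and bounded measurable payoffs. If the type distribution is absolutely continuous with respect to the product of its marginals, then the game has an equilibrium in behavior strategies.

Take an agreement with limited liability and outcome $w$. Suppose that $(\sum_{i\in S}\sqrt{w_i})^2<v(S)$. Choose $w_i'>w_i$, for $i\in S$, so that the same inequality holds for $w'$. Set
\[
y_i=v(S)\frac{\sqrt{w_i'}}{\sum_{j\in S}\sqrt{w_j'}}>0 .
\]
Then $y(S)=v(S)$ and $\sum_{i\in S}w_i/y_i<1$. Fix $\lambda>1$ with $\lambda\sum_{i\in S}w_i/y_i<1$.

Start with $E_i=T_i$ for each $i\in S$. Write $E=\prod_{i\in S}E_i$ and $E_{-i}=\prod_{j\in S\setminus i}E_j$. Visit the members cyclically, infinitely often. At $i$'s turn, delete from $E_i$ all signals with
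\[
y_i\,P(E_{-i}\mid t_i)<\lambda X_i(t_i).
\]
Deleting a set $F$ in this way reduces $P(E)$ by at most $(\lambda/y_i)\,\E[X_i\mathbf 1_F]$. The sets deleted for one member are disjoint, and $X_i\geq0$. The limiting sets, still denoted by $E_i$, therefore satisfy
\[
P(E)\geq1-\lambda\sum_{i\in S}w_i/y_i>0 .
\]
By continuity of probability along decreasing sets, $y_iP(E_{-i}\mid t_i)\geq\lambda X_i(t_i)$ for all $t_i\in E_i$.

Modify the vote on $y$ so that a member with a signal in $E_i$ is counted as accepting, whatever she chooses. Take an equilibrium of the modified game, and let those signals accept. Since $x_i\geq0$ and $y_i>0$, the gain from accepting at $t_i\in E_i$ in the original vote is at least
\[
y_iP(E_{-i}\mid t_i)-X_i(t_i)\geq(1-1/\lambda)\,y_iP(E_{-i}\mid t_i)\geq0 .
\]
So this is an equilibrium of the original vote. Almost all other signals have nonnegative gains, because they can reject. Hence $\E[G_i]\geq(1-1/\lambda)y_iP(E)>0$, and the agreement is not vote-proof.

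\runin{Part (b)} The following lemma applies to all equilibria, including mixed ones.

\begin{lemma}
\label{lem:clock}
Under a clock agreement, suppose that a proposal $y$ of a coalition $S\neq N$ passes with positive probability in some equilibrium. Then the members can be labelled $1,\dots,k$ so that, for every $h$,
\[
y_h>v(N)\,\frac{u_h}{u_h+1-p(R_h)},\qquad\text{where } R_h=\{h,\dots,k\},\quad u_h=\rho_h\big(\rho(R_h)-\eta\big).
\]
\end{lemma}

\begin{proof}
Each signal has a positive density on $(0,\infty)$, so null sets of signals are Lebesgue null sets. Let $(a_j)_{j\in S}$ be the equilibrium. Since the proposal passes with positive probability, no $a_j$ vanishes almost everywhere. Let $\tau_j$ be the infimum of the times $t$ such that $a_j$ does not vanish almost everywhere on $[0,t]$. Label the members so that $\tau_1\leq\dots\leq\tau_k$.

If the winner's time is $\theta$ and $j$ is not the winner, then $j$ accepts with probability
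\[
A_j(\theta)=\int_\theta^\infty\rho_je^{-\rho_j(s-\theta)}a_j(s)\,ds .
\]
This function is continuous, and it is positive on $[0,\tau_j]$. For $\theta\leq t$,
\begin{equation}
\label{eq:decay}
A_j(\theta)\geq e^{-\rho_j(t-\theta)}A_j(t),\quad\text{with equality if }t\leq\tau_j .
\end{equation}

I prove by induction on $h$ both the stated inequality and that $a_h=1$ almost everywhere on $[\tau_h,\infty)$. Assume this for all $j<h$. Write $\tau=\tau_h$ and $R=R_h$. Then $A_j=1$ on $[\tau,\infty)$ for $j<h$. In what follows, sums and products range over members of $S$.

Consider the event that $h$ has signal $t$ and all other members accept. Its density is the sum of two parts, according to whether $h$ wins or loses:
\[
W(t)=p_h\,\eta e^{-\eta t}\prod_{j\neq h}A_j(t),\qquad
L(t)=\int_0^t\eta e^{-\eta\theta}\rho_he^{-\rho_h(t-\theta)}B(\theta)\,d\theta ,
\]
where
\[
B(\theta)=\big(1-p(S)\big)\prod_{j\neq h}A_j(\theta)+\sum_{l\neq h}p_l\,a_l(\theta)\prod_{j\neq h,l}A_j(\theta).
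\]
The gain from accepting at $t$ has the sign of the continuous function
\[
f(t)=y_hL(t)-\big(v(N)-y_h\big)W(t).
\]
Member $h$ accepts with positive probability on sets of positive measure arbitrarily close to $\tau$. Hence $f(\tau)\geq0$.

Put
\[
Y(\theta)=\eta e^{-\eta\theta}\prod_{j>h}A_j(\theta),\qquad \alpha=\rho(R)-\eta,\qquad \ell=\frac{\rho_h(1-p(R))}{\alpha}.
\]
The numbers $\alpha$, $\ell$, and $Y(\tau)$ are positive; for $\ell$ this uses $S\neq N$. For $t\geq\tau$ we have $W(t)=p_hY(t)$. By \eqref{eq:decay}, for $\theta\leq t$,
\begin{equation}
\label{eq:Y}
e^{-\rho_h(t-\theta)}Y(\theta)\geq e^{-\alpha(t-\theta)}Y(t),\quad\text{with equality if }t\leq\tau .
\end{equation}

For almost every $\theta\leq\tau$, the terms of $B(\theta)$ with $l>h$ vanish. Bounding $a_j$ and $A_j$ by 1 for $j<h$ gives $\eta e^{-\eta\theta}B(\theta)\leq(1-p(R))Y(\theta)$. By \eqref{eq:Y},
\[
0\leq\ell_0:=\frac{L(\tau)}{Y(\tau)}\leq\ell\,(1-e^{-\alpha\tau})<\ell .
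\]
The condition $f(\tau)\geq0$ says that
\begin{equation}
\label{eq:edge}
y_h\ell_0\geq\big(v(N)-y_h\big)p_h .
\end{equation}
This forces $y_h>0$, and hence $y_h\ell>(v(N)-y_h)p_h$. Substituting $p_h=\rho_h^2$ and rearranging gives the stated inequality.

It remains to show that $h$ accepts after $\tau$. For almost every $\theta\geq\tau$, we have $a_j(\theta)=A_j(\theta)=1$ for all $j<h$. Therefore $\eta e^{-\eta\theta}B(\theta)\geq(1-p(R))Y(\theta)$. For $t>\tau$, it follows that
\begin{align*}
L(t)&\geq e^{-\rho_h(t-\tau)}\ell_0Y(\tau)+\rho_h\big(1-p(R)\big)\int_\tau^te^{-\rho_h(t-\theta)}Y(\theta)\,d\theta\\
&\geq Y(t)\Big[e^{-\alpha(t-\tau)}\ell_0+\big(1-e^{-\alpha(t-\tau)}\big)\ell\Big].
\end{align*}
The first line shows that $L(t)>0$, because $Y$ is continuous and $Y(\tau)>0$. Thus $L(t)>\ell_0Y(t)$, whether or not $Y(t)=0$. By \eqref{eq:edge} and $y_h>0$, we obtain $f(t)>0$ for all $t>\tau$. So $a_h=1$ almost everywhere on $[\tau,\infty)$, which completes the induction.
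\end{proof}

Now assume the conditions of part (b). Suppose that a proposal $y$ of $S\neq N$ passes with positive probability in some equilibrium. In the notation of Lemma~\ref{lem:clock},
\[
U:=\sum_hu_h=\frac{\rho(S)^2+p(S)}2-\eta\,\rho(S)\geq\frac{\rho(S)^2}2 ,
\]
because $\eta\leq\rho_i/2$ for all $i$. The lemma gives
\[
v(S)\geq y(S)>v(N)\sum_h\frac{u_h}{1+u_h}\geq v(N)\frac U{1+U}.
\]
In particular $\sigma=v(S)/v(N)$ is positive. By assumption $\rho(S)^2\geq3\sigma$ and $\sigma\leq1/3$. Hence
\[
\sigma>\frac U{1+U}\geq\frac{3\sigma/2}{1+3\sigma/2}\geq\sigma ,
\]
a contradiction. Since the grand coalition never blocks, the agreement is vote-proof. \qed

\subsection{Proof of Theorem~\ref{thm:three}}
\label{proof:three}

\begin{lemma}
\label{lem:root}
Let $v(i)=0$ for all $i$. There is a vector $r\in\R^N_+$ such that $r(S)^2\geq v(S)$ for every $S\neq N$ and $\sum_ir_i^2\leq\pi(v)$. If $\pi(v)>0$, the last inequality can be taken strict.
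\end{lemma}

\begin{proof}
Let $\mathcal S$ be the set of coalitions $S\neq N$ with $v(S)>0$. If $\mathcal S$ is empty, then $\pi(v)=0$, and we take $r=0$. Otherwise, for $\mu\in\R_+^{\mathcal S}$ define
\begin{align*}
F(\mu)&=2\sum_S\mu_S\sqrt{v(S)}-\sum_{S,S'}\mu_S\mu_{S'}\,|S\cap S'|,\\
F_0(\mu)&=2\sum_S\mu_S\sqrt{v(S)}-\sum_{S,S'}\mu_S\mu_{S'}\,\mathbf 1_{\{S\cap S'\neq\emptyset\}} .
\end{align*}
Both quadratic terms are at least $\sum_S\mu_S^2$, so both functions attain their maxima.

Let $\mu$ maximize $F$, and put $r_i=\sum_{S\ni i}\mu_S$. The first-order conditions say that $r(S)\geq\sqrt{v(S)}$ for all $S\in\mathcal S$, with equality when $\mu_S>0$. Therefore
\[
\sum_S\mu_S\sqrt{v(S)}=\sum_S\mu_S\,r(S)=\sum_ir_i^2,\qquad\text{and so}\qquad F(\mu)=\sum_ir_i^2 .
\]
Moreover $\mu\neq0$, and every $S\in\mathcal S$ has at least two members. Hence $F(\mu)<F_0(\mu)$.

Now take a maximizer $\nu$ of $F_0$ with the smallest support. Suppose that two distinct coalitions in its support intersect. Shifting weight from one to the other changes $F_0$ affinely, because the quadratic term in that direction has coefficient $1+1-2=0$. One of the two weights can then be reduced to zero without lowering $F_0$, a contradiction. So the coalitions in the support of $\nu$ are pairwise disjoint, and
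\[
F_0(\mu)\leq F_0(\nu)=\sum_{S:\nu_S>0}\big(2\nu_S\sqrt{v(S)}-\nu_S^2\big)\leq\sum_{S:\nu_S>0}v(S)\leq\pi(v). \qedhere
\]
\end{proof}

Take $r$ from Lemma~\ref{lem:root}. The assumptions of the theorem imply $3\sum_ir_i^2<v(N)$. Define
\[
w_i=3r_i^2+\frac1n\Big(v(N)-3\sum_jr_j^2\Big).
\]
This is an imputation with positive entries. For every $S\neq N$ we have $(\sum_{i\in S}\sqrt{w_i})^2\geq3\,r(S)^2\geq3v(S)$ and $v(N)\geq3\pi(v)\geq3v(S)$. Theorem~\ref{thm:root}(b) applies. \qed

\subsection{Proof of Proposition~\ref{prop:majority}}
\label{proof:majority}

Here $p_i=1/n$ and $\rho_i=1/\sqrt n$. Put $\eta'=\eta/\sqrt n$, so that $\eta'<1/n$. Suppose that a proposal $y$ of a coalition $S$ of size $k<n$ passes with positive probability in some equilibrium. By Lemma~\ref{lem:clock},
\[
v(S)\geq y(S)>\sum_{s=1}^k\frac{s/n-\eta'}{1-\eta'}>0 .
\]
Thus $S$ is a majority, so $k\geq(n+1)/2$ and $v(S)=1$. As $\eta\to0$, the sum tends to
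\[
\frac{k(k+1)}{2n}\geq\frac{(n+1)(n+3)}{8n},
\]
which exceeds 1 when $n\geq4$. There are finitely many values of $k$, so this is a contradiction for all sufficiently small $\eta$. The grand coalition never blocks, so the agreement is vote-proof. \qed

\end{document}
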